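# A short convergence proof for an inexact successive quadratic approximation method in difference-of-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global subsequential convergence theorem of Liu and Takeda for their inexact successive quadratic approximation method. The difficulty in this theorem is to show that the steps vanish under a max-type non-monotone line search. The usual argument is an induction on two families of limits along shifted maximizing indices. We instead take one limit of a block of consecutive iterates, and examine the first point of the limiting block at which the objective is largest. The three line searches of the method are handled by a single computation. We also recover the complexity bound of Liu and Takeda, with constants that are at least as good, and extend it to arbitrary memory length.

## 1 Introduction

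This paper is concerned with the difference-of-convex (DC) problem

$$\min_{x\in\mathbb R^n}\quad F(x)=f(x)+h(x)-g(x). \tag{1.1}$$

Here $f$ has an $L$-Lipschitz gradient with $L>0$, the function $h$ is proper, closed, convex and continuous relative to its domain, and $g:\mathbb R^n\to\mathbb R$ is convex. All level sets of $F$ are assumed to be bounded. A typical instance is sparse regression, with loss $f$ and nonconvex regularizer $h-g$.

For (1.1), Liu and Takeda [10] introduced the method $\mathrm{iSQA}_{\rm major}$. It replaces $f$ by a quadratic model, linearizes $g$, minimizes the resulting function inexactly, and then backtracks. Their main convergence result [10, Theorem 3.3] states that the iterates are bounded, that the steps tend to zero, and that all accumulation points are stationary. The line search guarantees an inequality of the form

$$F(x^{k+1})+p\|x^{k+1}-x^k\|^2\le W_k,\qquad W_k:=\max_{[k-M]_+\le j\le k}F(x^j), \tag{1.2}$$

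with $p>0$. For $M>0$ this does not telescope, and most of their proof goes into deducing that $x^{k+1}-x^k\to0$.

The standard way to do so is due to Grippo, Lampariello and Lucidi [5], and was carried over to composite problems in [14]. One selects an index $t(k)$ attaining $W_k$. One then proves by induction on $j$ that the steps at $t(k)-j$ vanish and, simultaneously, that $F(x^{t(k)-j})\to\lim_k W_k$. Uniform continuity links the two assertions, and a final reindexing recovers the whole sequence. This is the argument of [10, Appendix B]; see also [8]. Recent works weaken the continuity requirement but keep the induction; see [11, Proposition 1], [9, Lemma 3.7] and [7, Proposition 4.1].

Two quantitative techniques are also available. Azmi and Bernreuther [1] bound each step by a multiple of the previous one. They use the Lipschitz continuity of the gradient mapping, which can fail when $g$ is nonsmooth. For the proximal gradient method, Jia and Wang [7, Proposition 5.1] bound $\|x^{k+1}-x^k\|^2$ by a multiple of $W_k-W_{k+M+1}$. Their proof uses the outcome of the induction above, but this dependence can be removed when $\nabla f$ is globally Lipschitz. Their estimate then offers another route to vanishing steps, which is more quantitative than ours. That route needs a second inequality, bounding the increase of $F$ in one step, and a recursion carried through the memory window.

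Our proof that the steps vanish uses only (1.2), compactness and continuity. We pass to the limit first, and only then choose a maximizing index. In the limit the reference value is constant, so a point that attains it must coincide with its predecessor. Applying this once, to the first such point, finishes the argument. The backward step is the one underlying [5], and the use of limiting segments of a trajectory is borrowed from invariance principles for delay equations [6]. We are not aware of an earlier analysis of this line search that combines them. Our contributions are the following.

- We prove [10, Theorem 3.3] in full (Theorem 3.2), without the sequence $t(k)$, the induction on limits, or a recursive estimate. No result of [10] is used.
- We observe that the three line searches of [10] use the three members of one chain of inequalities, so that they need no separate analysis (Lemma 3.1).
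- We derive the complexity bound [10, Theorem 3.10] from the same lemma, for every $M\ge0$ and without introducing the exact solution of the subproblem (Theorem 3.4).

Section 2 collects the textbook facts that we need. Section 3 recalls the method and presents the results. The line-search lemma and the convergence theorem are proved in Appendices A and B.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $[t]_+=\max\{t,0\}$. The extreme eigenvalues of a symmetric matrix $B$ are $\lambda_{\min}(B)$ and $\lambda_{\max}(B)$. The symbol $\partial$ denotes the subdifferential of convex analysis, and $\operatorname{prox}_h(x)$ is the minimizer of $h+\frac12\|\cdot-x\|^2$. We use three standard facts.

**(P1)** For all $x,y$, we have $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ [2, Lemma 5.7].

**(P2)** Let $\varphi$ be proper, closed and convex. Then $\partial\varphi$ has a closed graph, and $\partial(q+\varphi)=\nabla q+\partial\varphi$ for every differentiable convex $q:\mathbb R^n\to\mathbb R$. If $\varphi$ is finite everywhere, then $\partial\varphi$ has nonempty values and is bounded on bounded sets [12, Theorems 23.8, 24.4 and 24.7].

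**(P3)** The map $\operatorname{prox}_h$ is $1$-Lipschitz, and $v\in\partial h(u)$ if and only if $u=\operatorname{prox}_h(u+v)$ [2, Theorems 6.39 and 6.42].

Since $F$ is proper, lower semicontinuous and level-bounded, its level sets are compact and $F^*:=\min F$ is finite. Stationarity is understood as in [10].

**Definition 2.1.** (Stationary point) *A point $x^*$ is stationary for (1.1) if $0\in\nabla f(x^*)+\partial h(x^*)-\partial g(x^*)$.*

## 3 The inexact successive quadratic approximation method

At an iterate $x^k\in\operatorname{dom}h$, the method of [10] takes $\xi^{k+1}\in\partial g(x^k)$ and a symmetric matrix $B_k\succ0$, and forms the model

$$G_k(z)=\langle\nabla f(x^k)-\xi^{k+1},z-x^k\rangle+\tfrac12(z-x^k)^\top B_k(z-x^k)+h(z).$$

An approximate minimizer $u^k$ is accepted when

$$\operatorname{dist}\big(0,\partial G_k(u^k)\big)\le\epsilon_k\|d_k\|,\qquad d_k:=u^k-x^k. \tag{3.1}$$

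By (P2), this means that there is a vector $w_k$ with

$$\|w_k\|\le\epsilon_k\|d_k\|,\qquad v_k:=w_k-B_kd_k-\nabla f(x^k)+\xi^{k+1}\in\partial h(u^k). \tag{3.2}$$

Let $W_k$ be as in (1.2), and put

$$\triangle_k(\alpha):=\alpha\langle\nabla f(x^k)-\xi^{k+1},d_k\rangle+h(x^k+\alpha d_k)-h(x^k).$$

The stepsize is determined by one of three tests:

$$F(x^k+\alpha d_k)\le W_k+\sigma\alpha\triangle_k(1), \tag{LS$_1$}$$

$$F(x^k+\alpha d_k)\le W_k+\sigma\triangle_k(\alpha), \tag{LS$_2$}$$

$$F(x^k+\alpha d_k)\le W_k-\sigma\alpha\|d_k\|^2. \tag{LS$_3$}$$

**Algorithm 1** ($\mathrm{iSQA}_{\rm major}$ of [10])

**Step 0.** Fix $x^0\in\operatorname{dom}h$, constants $\beta,\sigma\in(0,1)$, an integer $M\ge0$ and tolerances $\epsilon_k>0$. For $k=0,1,\dots$, perform Steps 1–3.

**Step 1.** Select $B_k\succ0$ and $\xi^{k+1}\in\partial g(x^k)$, and compute $u^k$ satisfying (3.1).

**Step 2.** Take for $\alpha_k$ the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ that passes the chosen test.

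**Step 3.** Update $x^{k+1}=x^k+\alpha_kd_k$.

### 3.1 Line search and subsequential convergence

To treat the three tests together, define

$$\delta_k:=\lambda_{\min}(B_k)-\epsilon_k,\qquad 
p_k:=\begin{cases}\sigma\delta_k&\text{for (LS}_1\text{), (LS}_2\text{)},\\ \sigma&\text{for (LS}_3\text{)},\end{cases}\qquad 
\bar\alpha_k:=\min\Big\{1,\frac{2\beta(\delta_k-p_k)}{L}\Big\}. \tag{3.3}$$

The requirement in [10] is that $\delta_k>0$ for (LS$_1$) and (LS$_2$), and that $\delta_k>\sigma$ for (LS$_3$). In each case it is equivalent to $0<p_k<\delta_k$. The following lemma is the usual Armijo estimate (compare [13] and [10, Lemma 3.2]). Appendix A proves it for all three tests at once.

**Lemma 3.1.** (Line search) *Suppose that $x^0,\dots,x^k\in\operatorname{dom}h$ and $0<p_k<\delta_k$. Then $\alpha_k$ exists, $\alpha_k\ge\bar\alpha_k$, and*

$$F(x^{k+1})+p_k\alpha_k\|d_k\|^2\le W_k. \tag{3.4}$$

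*In particular, $x^{k+1}\in\operatorname{dom}h$ and $W_{k+1}\le W_k$.*

We can now state the main theorem, which is [10, Theorem 3.3]. Its proof is in Appendix B.

**Theorem 3.2.** (Subsequential convergence) *In Algorithm 1, let $\{B_k\}$ be bounded and put $\delta:=\inf_k\delta_k$. Assume that $\delta>0$ when* (LS$_1$) *or* (LS$_2$) *is used, and that $\delta>\sigma$ when* (LS$_3$) *is used. Then:*

(i) *$\{x^k\}$ is bounded;*

(ii) *$\|x^{k+1}-x^k\|\to0$;*

(iii) *every accumulation point of $\{x^k\}$ is stationary for (1.1).*

**Remark 3.3.** (Weaker assumptions) *Theorem 3.2 remains true if $f$ is merely continuously differentiable and the continuity assumption on $h$ is dropped. Appendix C gives the changes to the proof. This extension is not used elsewhere.*

### 3.2 Complexity analysis

The stationarity residual used in [10] is

$$R_k:=\big\|x^k-\operatorname{prox}_h\big(x^k-\nabla f(x^k)+\xi^{k+1}\big)\big\|.$$

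There it is compared with the exact solution of the subproblem by means of [13, Lemma 3], and that solution is then compared with $u^k$. The familiar nonexpansiveness argument replaces both comparisons. To allow $M>0$, we select one iteration from each window, as is done for smooth problems in [3, 4].

**Theorem 3.4.** (Iteration complexity) *In Algorithm 1, suppose that $0<p_k<\delta_k$ for all $k$, and set*

$$\rho_k:=2\max\{1,\lambda_{\max}(B_k)\},\qquad\gamma_k:=p_k\bar\alpha_k/\rho_k^2.$$

*Then, for every $N\ge0$,*

$$\min_{0\le k\le N+M}R_k^2\le\frac{(M+1)\,(F(x^0)-F^*)}{\sum_{k=0}^N\min_{k\le j\le k+M}\gamma_j}. \tag{3.5}$$

*Under the assumptions of Theorem 3.2, an iterate with $R_k^2\le\varepsilon$ is therefore reached within $O(\varepsilon^{-1})$ iterations.*

*Proof.* By (3.2) and (P3),

$$u^k=\operatorname{prox}_h\big(x^k-\nabla f(x^k)+\xi^{k+1}+(I-B_k)d_k+w_k\big).$$

Since $\operatorname{prox}_h$ is $1$-Lipschitz, it follows that

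$$R_k\le\|d_k\|+\|(I-B_k)d_k+w_k\|\le(1+\|I-B_k\|+\epsilon_k)\|d_k\|\le\rho_k\|d_k\|.$$

The last inequality uses $\|I-B_k\|=\max\{\lambda_{\max}(B_k)-1,\,1-\lambda_{\min}(B_k)\}$ and $\epsilon_k<\lambda_{\min}(B_k)$.

Given $k$, choose $j\in\{k,\dots,k+M\}$ with $F(x^{j+1})=W_{k+M+1}$. Lemma 3.1 gives

$$\gamma_jR_j^2\le p_j\alpha_j\|d_j\|^2\le W_j-F(x^{j+1})\le W_k-W_{k+M+1}.$$

Summed over $k=0,\dots,N$, the right-hand sides equal $\sum_{i=0}^M(W_i-W_{N+1+i})$, which is at most $(M+1)(F(x^0)-F^*)$. This yields (3.5). The assumptions of Theorem 3.2 imply $\inf_k\gamma_k>0$, and the last assertion follows. □

**Remark 3.5.** (Comparison of constants) *The bound in [10, Theorem 3.10] is (3.5) with $M=0$ and with $\rho_k$ replaced by*

$$\tilde\rho_k=\Lambda\Big(1+1/\lambda+\sqrt{1-2/\Lambda+1/\lambda^2}\Big),\qquad\lambda=\lambda_{\min}(B_k),\quad\Lambda=\lambda_{\max}(B_k).$$

*The square root is at least $|1-1/\lambda|$, so $\tilde\rho_k\ge2\max\{\Lambda,\Lambda/\lambda\}\ge\rho_k$. Hence Theorem 3.4 contains that result.*

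## A Proof of Lemma 3.1

*Proof.* Let $\alpha\in(0,1]$. The function $\triangle_k$ is convex with $\triangle_k(0)=0$. Moreover, (3.2) gives $h(u^k)-h(x^k)\le\langle v_k,d_k\rangle$, so that $\triangle_k(1)\le\langle w_k-B_kd_k,d_k\rangle\le-\delta_k\|d_k\|^2$. Therefore

$$\triangle_k(\alpha)\le\alpha\triangle_k(1)\le-\alpha\delta_k\|d_k\|^2. \tag{A.1}$$

With $\sigma_k:=p_k/\delta_k\in(0,1)$, each test reads

$$F(x^k+\alpha d_k)\le W_k+\sigma_kT_k(\alpha),$$

where $T_k(\alpha)$ is a member of (A.1): the first for (LS$_2$), the second for (LS$_1$), and the third for (LS$_3$). In every case,

$$\triangle_k(\alpha)-\sigma_kT_k(\alpha)\le(1-\sigma_k)T_k(\alpha)\le-\alpha(\delta_k-p_k)\|d_k\|^2. \tag{A.2}$$

On the other hand, (P1) and $\xi^{k+1}\in\partial g(x^k)$ give

$$F(x^k+\alpha d_k)\le F(x^k)+\triangle_k(\alpha)+\tfrac L2\alpha^2\|d_k\|^2. \tag{A.3}$$

Since $F(x^k)\le W_k$, these two estimates show that the test is passed whenever $\alpha\le2(\delta_k-p_k)/L$. Thus $\alpha_k$ exists. Either $\alpha_k=1$ or $\alpha_k/\beta$ was rejected, so $\alpha_k\ge\bar\alpha_k$.

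Finally, $\sigma_kT_k(\alpha_k)\le-p_k\alpha_k\|d_k\|^2$ gives (3.4). Hence $F(x^{k+1})$ is finite, and $W_{k+1}\le\max\{W_k,F(x^{k+1})\}=W_k$. □

## B Proof of Theorem 3.2

*Proof.* By (3.3) and the assumption on $\delta$, both $p:=\inf_kp_k$ and $\inf_k(\delta_k-p_k)$ are positive. So Lemma 3.1 applies at every iteration. As $\alpha_k\le1$, inequality (3.4) implies (1.2).

(i) We have $F^*\le F(x^k)\le W_k\le W_0=F(x^0)$. Thus the iterates lie in the compact set $K:=\{x:F(x)\le F(x^0)\}$, and $W_k$ decreases to a finite limit $\bar F$.

(ii) Choose a subsequence along which $\|x^{k+1}-x^k\|$ tends to its upper limit and

$$(x^k,x^{k+1},\dots,x^{k+M+1})\to(y^0,y^1,\dots,y^{M+1})\in K^{M+2}.$$

The function $F$ is continuous on $K\subseteq\operatorname{dom}h$. Passing to the limit in the definition of $W_{k+M+1}$, and in (1.2) at the indices $k,\dots,k+M$, we obtain

$$\max_{1\le i\le M+1}F(y^i)=\bar F,\qquad F(y^i)+p\|y^i-y^{i-1}\|^2\le\bar F\quad(1\le i\le M+1). \tag{B.1}$$

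Let $i\ge1$ be the smallest index with $F(y^i)=\bar F$. Then (B.1) gives $y^{i-1}=y^i$, so $F(y^{i-1})=\bar F$ as well. Minimality forces $i=1$. Hence $\limsup_k\|x^{k+1}-x^k\|=\|y^1-y^0\|=0$.

(iii) Since $\inf_k\alpha_k\ge\inf_k\bar\alpha_k>0$, part (ii) gives $d_k\to0$. As $\epsilon_k<\|B_k\|$, also $\|w_k-B_kd_k\|\le2\|B_k\|\|d_k\|\to0$. Let $x^k\to x^*$ along a subsequence. By (P2), we may refine it so that $\xi^{k+1}\to\xi^*\in\partial g(x^*)$. Along this subsequence, $u^k\to x^*$ and $v_k\to\xi^*-\nabla f(x^*)$ in (3.2). The graph of $\partial h$ is closed, so $\xi^*-\nabla f(x^*)\in\partial h(x^*)$. Thus $x^*$ is stationary. □

## C Proof of Remark 3.3

We use the classical mean value argument for a rejected step, as in [8]. Following [7], we replace the continuity of $F$ by a one-sided bound along the iterates.

*Proof.* Inequalities (A.1) and (A.2) are unaffected. In place of (A.3), the mean value theorem gives a point $z$ between $x^k$ and $x^k+\alpha d_k$ such that

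$$F(x^k+\alpha d_k)\le F(x^k)+\triangle_k(\alpha)+\alpha\|\nabla f(z)-\nabla f(x^k)\|\,\|d_k\|. \tag{C.1}$$

By (A.2), a rejected $\alpha$ therefore satisfies

$$0<(\delta_k-p_k)\|d_k\|<\|\nabla f(z)-\nabla f(x^k)\|. \tag{C.2}$$

This is impossible for small $\alpha$. So $\alpha_k$ exists, and (3.4) and (i) follow as before.

For (ii), note that $\triangle_k(\alpha_k)\le0$ and that $\nabla f$ is bounded on the convex hull of $K$. Hence (C.1) gives $F(x^{k+1})\le F(x^k)+C\|x^{k+1}-x^k\|$ for some constant $C$. Refine the subsequence in Appendix B so that $F(x^{k+i})\to b_i\le\bar F$ for $0\le i\le M+1$. Then (B.1) holds with $b_i$ in place of $F(y^i)$, and $y^{i-1}=y^i$ implies $b_{i-1}\ge b_i$. The smallest $i\ge1$ with $b_i=\bar F$ is therefore again $i=1$, and $y^1=y^0$.

For (iii), it suffices to show that $d_k\to0$. If $\alpha_k=1$, then $d_k=x^{k+1}-x^k$. Otherwise (C.2) holds for $\alpha=\alpha_k/\beta$, with $\|z-x^k\|\le\|x^{k+1}-x^k\|/\beta$. Since $\nabla f$ is uniformly continuous on bounded sets and $\inf_k(\delta_k-p_k)>0$, part (ii) yields $d_k\to0$. The rest of Appendix B applies unchanged. □
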